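# Competing with all filters for a linear functional: the optimal power of the Lebesgue constant and a conditional computational barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a linear functional of a Gaussian mean. The competitors are all linear estimators that are diagonal in a given orthonormal basis and have Lebesgue constant at most $M$, and bias is measured uniformly over a finite family of functionals. For contractions we prove an oracle inequality that multiplies the bias by $O(M^2)$ and the standard deviation by $M$ times a squared logarithm. For projections, $M^2$ can be replaced by $M$. For pointwise estimation on a periodic grid of $n$ points, with $n$ large and $M$ below a small power of $n$, no estimator improves one of these exponents while keeping the other. If also $M\ge\ln^2 n$, the price of competing with all contractive convolution kernels has exact order $M^2$. Finally, for moving averages over arbitrary windows, a constant bias factor and a polylogarithmic noise factor are attainable in time $\exp(n^\delta)$ for every $\delta>0$. They are not attainable in polynomial time if planted clique detection is hard in hypergraphs of every order.

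## 1. Introduction

Suppose that we observe

$$Y=s+\sigma\varepsilon,\qquad s\in\mathbb R^n,\tag{1.1}$$

where $\varepsilon$ is a standard Gaussian vector and $\sigma$ is known. The target is a linear functional $T(s)$. Each matrix $A$ provides an estimator $T(AY)$, and we want to do almost as well as the best member of a collection of matrices. An oracle inequality bounds the risk by the infimum, over the collection, of

$$B\times\text{(bias)}+\lambda\times\text{(standard deviation)}.$$

We ask which pairs $(B,\lambda)$ are possible when the collection is restricted by stability and not by size, and which of them can be reached by an efficient algorithm.

Lepski [11] showed that $\lambda$ must in general be at least of order $\sqrt{\ln n}$. Laurent, Ludeña and Prieur [10] obtained a non asymptotic inequality for general functionals and projection estimators. Their collection is ordered, and each model carries a weight that enters a union bound. Goldenshluger and Lepski [3, 4] replaced the order by commutativity. Their bias factor is $3+2M$, where $M$ bounds the $\mathbb L_1$ norms of the kernels [4, Theorem 1]. Their $\lambda$ involves a quantile of the largest standardized noise in the collection. This quantile is logarithmic for regular finite dimensional families, but of order $\sqrt n$ for the family of all moving averages. For unions of convex sets, the bounds of Cai and Low [1] and of Juditsky and Nemirovski [9] also depend on the number of sets. Sharp rates for sparse classes are given in [2, 16].

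Another line of work, started by Nemirovski and developed in [5, 8, 14], competes with all kernels $K$ supported on a given interval, and does so in polynomial time. The price is expressed through $\rho=\sqrt{\text{length}}\,\|K\|_2$. It lies between $\rho\sqrt{\ln n}$ and $\rho^3\sqrt{\ln n}$ [5], and is at most of order $\rho^2+\rho\sqrt{\ln n}$ under a further assumption on the signal [14]. One always has $\rho\ge\|K\|_1$, and the gap can be large. An average over a scattered window has $\|K\|_1=1$, while $\rho$ can be a power of $n$.

Here the parameter is the Lebesgue constant $M$, which is the $\ell_1$ norm in the case of a kernel. For pointwise estimation on a periodic grid, with $n$ large and $4\le M\le n^{c_0}$, we prove the following.

| Competitors | Sufficient $B$ | Necessary $B$ | Sufficient $\lambda$ | Necessary $\lambda$ |
|---|---|---|---|---|
| Fourier projections | $1+M$ | $cM/\sqrt{\ln n}$ | $CM\ln^2n$ | $cM\sqrt{\ln n}$ |
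| Contractive kernels | $(1+M)(1+2M)$ | $cM^2$ | $CM\ln^2n$ | $cM\sqrt{\ln n}$ |

The lower bounds on $B$ assume $\lambda\le\exp(\sqrt{\ln n\ln M}/40)$. The upper bounds hold for any basis and any finite family of functionals.

The central result is the lower bound $M^2$. The dependence on $M$ is linear in [4], and the lower bound of [5] is linear in $\rho$. For the full collection a second factor $M$ appears, and it falls on the bias.

We also study computation. Assuming that planted cliques are hard to detect in hypergraphs of every order, no polynomial time estimator has a price bounded by a polynomial in $M$ and $\ln n$. Under that assumption, $\rho$ cannot be replaced by $\|K\|_1$ in the guarantees of efficient methods.

Section 2 defines the estimator and gives the oracle inequality. Section 3 contains the lower bounds and Section 4 the computational results. All proofs are in Section 5. The letters $c,C$ denote positive absolute constants that may change from line to line.

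## 2. Main results

### *2.1. The framework*

Fix an orthonormal basis of $\mathbb C^n$, with $n\ge2$. A *filter* is a real matrix that is diagonal in this basis. Filters commute.

Fix also a finite set $\mathcal T\subset\mathbb R^n$, not reduced to $\{0\}$, and identify $t\in\mathcal T$ with the functional $\langle t,\cdot\rangle$. Put

$$\|u\|_{\mathcal T}=\max_{t\in\mathcal T}|\langle t,u\rangle|,\qquad N=n\vee|\mathcal T|,\qquad v_0=N^{-1}\max_{t\in\mathcal T}\|t\|_2 .$$

The bias of a filter $A$ is $\|s-As\|_{\mathcal T}$. Its standard deviation is $\sigma v(A)$, where $v(A)=\max_{t\in\mathcal T}\|A^\top t\|_2$. Its *Lebesgue constant* $\Lambda(A)$ is the least constant such that $\|Au\|_{\mathcal T}\le\Lambda(A)\|u\|_{\mathcal T}$ for all $u$.

Write $\|A\|$ for the Euclidean operator norm. For $1\le L\le M\le N$, let

$$\mathcal F(M,L)=\{A\text{ a filter}:\ \Lambda(A)\le M,\ \|A\|\le L\}.$$

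Let $\mathcal P(M)$ be the set of orthogonal projections in $\mathcal F(M,1)$. Three examples show the scope of these definitions.

**Nested models.** Let $P_1,P_2,\dots$ be the projections onto a finite increasing sequence of subspaces, and choose a basis adapted to them. Put $s_m=P_ms$ and $\mathcal T=\{T\}\cup\{T\circ P_j\}_j$. Then $\Lambda(P_m)\le1$, the number $\sigma v(P_m)$ is the standard deviation of $T(P_mY)$, and

$$\|s-s_m\|_{\mathcal T}=|T(s)-T(s_m)|\vee\max_{j\ge m}|T(s_j)-T(s_m)|.$$

These are the two bias terms in Theorem 1 of [10]. That theorem, for nested models, therefore concerns the case $M=1$. This observation is our starting point.

**Regression with an arbitrary basis.** The set $\mathcal T$ may consist of point evaluations, finite differences of a given order, or means over intervals of a given length. Then $\mathcal P(M)$ contains every model spanned by basis vectors whose Lebesgue constant is at most $M$.

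**Kernel estimators.** Index the coordinates by $\mathbb Z_n=\mathbb Z/n\mathbb Z$, take the Fourier basis, and let $\mathcal T$ be the point evaluations. The filters are the maps

$$A_Ks(x)=\sum_yK(y)s(x+y).$$

Here $\Lambda(A_K)=\|K\|_1$, $v(A_K)=\|K\|_2$ and $v_0=1/n$. Moreover $\|A_K\|=\|\hat K\|_\infty\le\|K\|_1$, where $\hat K(j)=\sum_yK(y)e^{2\pi ijy/n}$.

### *2.2. The estimation procedure*

To each pair of filters we attach a third one, whose bias is small as soon as one of the two has small bias.

**Definition 1.** *Consider one of the two following cases.*

*(a) Projections: $\mathcal A=\mathcal P(M)$, $L=1$ and $U_{A,A'}=I-(I-A)(I-A')$.*

*(b) General filters: $\mathcal A=\mathcal F(M,L)$ and $U_{A,A'}=I-(I+A+A')(I-A)(I-A')$.*

*For $p\ge1$ and $\kappa>0$, put*

$$\mathrm{pen}(A)=\kappa\sqrt p\,ML\,\sigma\ln^2(N)\,(v(A)+v_0).$$

*The estimator of $\langle t,s\rangle$ is*

$$\hat T_t=\inf_{A\in\mathcal A}\ \sup_{A'\in\mathcal A}\big\{\langle t,U_{A,A'}Y\rangle+\mathrm{pen}(A)-\mathrm{pen}(A')\big\}.$$

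This is a Lipschitz, hence measurable, function of $Y$.

**Theorem 1.** *There are absolute constants $\kappa$ and $C$ such that, for all $s\in\mathbb R^n$ and $p\ge1$,*

$$\Big(\mathbb E\max_{t\in\mathcal T}|\hat T_t-\langle t,s\rangle|^p\Big)^{1/p}\le\inf_{A\in\mathcal A}\Big\{B\|s-As\|_{\mathcal T}+C\sqrt p\,ML\,\sigma\ln^2(N)\,(v(A)+v_0)\Big\},$$

*where $B=1+M$ in case (a) and $B=(1+M)(1+2M)$ in case (b).*

**Comments:**

- The collection has no order and no weights, and its size does not appear.
- Comparing two estimators through the product of their filters is the method of [3, 4]. Minima and maxima of pairwise linear estimators are used in [9].
- The factor $I+A+A'$ removes the terms of degree one from $U_{A,A'}$. Such terms have no useful uniform noise bound, whereas products do (Lemma 1). A projection is its own square, so case (a) needs no correction.
- Squaring a filter to reduce its complexity is an idea of Nemirovski, see [8, 14]. The proof of Lemma 1 adapts the entropy argument of Rudelson and Vershynin [15].

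The correction in case (b) costs a factor of order $M$. The next section shows that every estimator has to pay it.

## 3. Minimax results

From now on we consider kernel estimators on $\mathbb Z_n$ and the functional $s(0)$. By scaling we take $\sigma=1$.

An estimator $\hat T$ *attains* $(B,\lambda)$ on a set $\mathcal K$ of kernels if, for every $s$,

$$\mathbb E|\hat T-s(0)|\le\inf_{K\in\mathcal K}\big\{B\|s-A_Ks\|_\infty+\lambda(\|K\|_2+1/n)\big\}.\tag{3.1}$$

The *price* $\pi(\mathcal K)$ is the infimum of the numbers $P$ such that some estimator attains $(P,P)$. We study the three nested sets

$$\mathcal K_M=\{K:\|K\|_1\le M\},\quad \mathcal C_M=\{K\in\mathcal K_M:\|\hat K\|_\infty\le1\},\quad\mathcal P_M=\{K\in\mathcal K_M:\hat K\in\{0,1\}\}.$$

A lower bound for one of them also holds for the larger ones.

**Theorem 2.** *There are positive absolute constants $c,c_0,n_0$ with the following property. Let $n\ge n_0$, $4\le M\le n^{c_0}$ and*

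$$\lambda\le\lambda^*:=\exp\Big(\tfrac1{40}\sqrt{\ln n\,\ln M}\Big).$$

*(i) If an estimator attains $(B,\lambda)$ on $\mathcal C_M$, then $B\ge cM^2$.*

*(ii) If an estimator attains $(B,\lambda)$ on $\mathcal P_M$, then $\lambda\ge cM\sqrt{\ln n}$ and $B\ge cM/\sqrt{\ln n}$.*

We take $c_0=160^{-2}$, without trying to optimize it. Then $\lambda^*\ge M^4$. Since $\lambda^*$ also outgrows every power of $\ln n$, the noise factors of Theorem 1 satisfy the assumption. Theorems 1 and 2 immediately give the following.

**Corollary 1.** *For $n\ge n_0$ and $4\le M\le n^{c_0}$,*

$$cM\sqrt{\ln n}\le\pi(\mathcal P_M)\le CM\ln^2n,\qquad cM^2\le\pi(\mathcal K_M)\le CM^2\ln^2n .$$

*If moreover $M\ge\ln^2n$, then*

$$cM^2\le\pi(\mathcal C_M)\le CM^2 .$$

**Comments:**

- The proof of (i) amplifies a bias $b$ twice. A known signal with a tall spike is reproduced by a known kernel. Adding random coefficients to this kernel copies the spike into a random pattern of height about $Mb$, and leaves a residual of order $b$. The same coefficients then gather the pattern into a value of about $M^2b$ at the origin. Neither the pattern nor this value can be detected in the noise.
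- Part (i) also applies to a large fixed $M$. Thus the factor $3+2M$ of [4] cannot hold for the whole collection with a polylogarithmic $\lambda$, whatever the estimator.
- The bound on $\lambda$ in (ii) is the sparse mixture argument of [1, 2]; a bound of the same kind is in [5]. We include its short proof. The exact power of the logarithm is not determined here.

## 4. Computational study

Algorithms are randomized Turing machines that read the observations rounded to polynomially many binary digits. Running times are given up to a factor polynomial in the length of the input.

### *4.1. A subexponential procedure*

A *probability kernel* is a nonnegative kernel with sum one. Averages over arbitrary subsets of $\mathbb Z_n$ are examples.

**Theorem 3.** *For every integer $q\ge2$, some estimator attains $(2q,\ Cq^3\ln^2n)$ on the set of all probability kernels and is computable in time $\exp(Cq\,n^{1/(q-1)}\ln^2n)$.*

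A bias factor of order $1/\delta$ is therefore available in time $\exp(n^\delta)$ for large $n$. A bias factor of order $\ln n$ is available in time $\exp(C\ln^3n)$.

### *4.2. Polynomial time*

Consider a random $r$-uniform hypergraph on $d$ vertices. Under the null hypothesis, the hyperedges are present independently with probability $1/2$. Under the alternative, one also adds all hyperedges inside a uniformly chosen set of $\lceil d^\alpha\rceil$ vertices.

**Assumption HPC$(r,\alpha)$.** *No polynomial time test has a sum of error probabilities at most $1/3$ for all large $d$.*

This assumption is unproved. The hypergraphic planted clique conjecture [12, 17] asserts it for all $r\ge2$ and $0<\alpha<1/2$.

Let $\mathcal W_M\subset\mathcal K_M$ be the set of kernels $M\mathbb 1_W/|W|$, where $W$ is a nonempty subset of $\mathbb Z_n$. In particular, $\mathcal W_1$ is the set of moving averages.

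**Theorem 4.** *Assume HPC$(r,\alpha)$ for some $r\ge2$ and $\alpha\in(0,1/2)$, and put $c_1=\alpha/(16r^2)$. Let $M=M_n\in[1,n^{c_1}]$ be integers computable in time polynomial in $n$. Then no polynomial time estimator attains*

$$B=\tfrac1{16}(1+M+\dots+M^{r-1}),\qquad\lambda=n^{c_1}$$

*on $\mathcal W_M$ for all large $n$.*

**Comments:**

- For $M=1$ the excluded bias factor is $r/16$. Suppose that for each $r$ the assumption holds with some $\alpha$. Then no polynomial time estimator competes with all moving averages with bounded $B$ and $\lambda=n^{o(1)}$. Without the time constraint, $B=4$ and $\lambda=C\ln^2n$ are possible by Theorem 3.
- For $M=\lfloor n^{c_1/r}\rfloor$, polynomial time estimators cannot achieve the price $M^{r-1}/16$, while the statistical price is at most $CM^2\ln^2n$. The assumption at the single order $r=4$ thus gives a gap that is a power of $n$.

## 5. Proofs

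### 5.1. Proof of Theorem 1

**Lemma 1.** *Let*

$$\Xi=\sup\frac{|\langle t,A_1A_2A_3\varepsilon\rangle|}{ML\,\big(v_0+v(A_1)\vee v(A_2)\big)},$$

*where the supremum is over $t\in\mathcal T$, $A_1,A_2\in\mathcal F(M,L)$ and $A_3\in\{I,A_1\}$. Then $\Xi$ is a 1-Lipschitz function of $\varepsilon$, and $\mathbb E\,\Xi\le C\ln^2N$.*

*Proof.* We have $\|(A_1A_2A_3)^\top t\|_2\le L^2v(A_1)\le MLv(A_1)$, which gives the Lipschitz property.

Fix $t\in\mathcal T$ and $\nu>0$. Let $\mathcal F_\nu=\{A\in\mathcal F(M,L):v(A)\le\nu\}$, and define the seminorm

$$|u|=\nu^{-1}\sup_{A\in\mathcal F_\nu}\|A^\top u\|_2 .$$

Let $H$ be the convex hull of $\pm\mathcal T$. If $\Lambda(A)\le M$, then $\langle A^\top t,u\rangle\le M\|u\|_{\mathcal T}$ for all $u$. By separation, $A^\top t\in MH$.

We cover $H$ by Maurey's empirical method. Let $t_1,\dots,t_J\in\pm\mathcal T$ have coordinates $t_{j,i}$ in the fixed basis, and let $e_j$ be independent uniform signs. Put

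$$\zeta=\max_i\frac{|\sum_je_jt_{j,i}|}{(\sum_j|t_{j,i}|^2)^{1/2}},\qquad\text{with }0/0=0 .$$

Hoeffding's inequality gives $\mathbb E\zeta\le C\sqrt{\ln N}$. Since $A^\top$ is diagonal in the basis, every $A\in\mathcal F_\nu$ satisfies

$$\Big\|A^\top\sum_je_jt_j\Big\|_2^2\le\zeta^2\sum_j\|A^\top t_j\|_2^2\le\zeta^2J\nu^2 .$$

Each $u\in H$ is the mean of a random element of $\pm\mathcal T$. By symmetrization, the average of $J$ independent copies is at expected $|\cdot|$-distance at most $C\sqrt{\ln(N)/J}$ from $u$. There are at most $(2N)^J$ such averages. Hence, for $0<\eta\le1$, the metric entropy of $H$ for $|\cdot|$ at radius $\eta$ is at most $C\eta^{-2}\ln^2N$.

Now let $V$ be the set of vectors $(A_1A_2A_3)^\top t/(ML\nu)$ with $A_1,A_2\in\mathcal F_\nu$ and $A_3\in\mathcal F_\nu\cup\{I\}$. Compare two products by changing one factor at a time. In each of the three differences, one of the unchanged factors is in $\mathcal F_\nu$ and the other has norm at most $L$. By commutativity,

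$$\|(A_1A_2A_3-A_1'A_2'A_3')^\top t\|_2\le L\nu\sum_{i=1}^3|A_i^\top t-A_i'^\top t| .$$

The Euclidean entropy of $V$ at radius $\eta$ is therefore at most $C\eta^{-2}\ln^2N$. It is also at most $n\ln(3/\eta)$, because $V$ lies in the unit ball. As $0\in V$, Dudley's inequality gives

$$\mathbb E\sup_{u\in V}|\langle u,\varepsilon\rangle|\le C\int_0^{1/N}\sqrt{n\ln(3/\eta)}\,d\eta+C\int_{1/N}^1\frac{\ln N}{\eta}\,d\eta\le C\ln^2N .$$

Every $A\in\mathcal F(M,L)$ has $v(A)\le N^2v_0$. Let $t$ range over $\mathcal T$ and $\nu$ over the numbers $2^jv_0$ with $0\le j\le C\ln N$. Then $\Xi$ is at most twice the maximum of $CN\ln N$ suprema of the above form. Each is 1-Lipschitz, so by Gaussian concentration the maximum adds at most $C\sqrt{\ln N}$ to the expectation. ∎

We turn to the theorem. In case (a),

$$U_{A,A'}=A^2+A'^2-AA'.$$

In case (b),

$$U_{A,A'}=A^2+AA'+A'^2-A^2A'-AA'^2 .$$

With $\bar v=v+v_0$, it follows in both cases that

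$$\|U_{A,A'}\varepsilon\|_{\mathcal T}\le5ML\,\Xi\,(\bar v(A)+\bar v(A')).$$

Put $x=\kappa\sqrt p\ln^2(N)/5$ and $Z=20\sigma MLN^2v_0(\Xi-x)_+$. Write $b(A)=\|s-As\|_{\mathcal T}$. The factorization in Definition 1 bounds the bias of $U_{A,A'}$ by $B\min(b(A),b(A'))$. Since $\bar v\le2N^2v_0$,

$$\|U_{A,A'}Y-s\|_{\mathcal T}\le B\min(b(A),b(A'))+\mathrm{pen}(A)+\mathrm{pen}(A')+Z .$$

Fix $A_0\in\mathcal A$. Taking $A=A_0$ in the definition of $\hat T_t$ bounds it from above, and taking $A'=A_0$ bounds it from below. In both cases the penalty of the other filter cancels. Thus

$$\max_t|\hat T_t-\langle t,s\rangle|\le Bb(A_0)+2\,\mathrm{pen}(A_0)+Z .$$

Choose $\kappa$ so that $x\ge\mathbb E\Xi+2\sqrt{p\ln N}$. Then $\mathbb P(\Xi>x+y)\le N^{-2p}e^{-y^2/2}$ for all $y\ge0$. Hence $(\mathbb EZ^p)^{1/p}\le C\sqrt p\,\sigma MLv_0$, and the theorem follows. ∎

### 5.2. Two auxiliary lemmas

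The first is the usual second moment bound [7].

**Lemma 2.** *Let $s_0$ be a signal and $R>0$. Let $g,g'$ be independent copies of a random signal that takes finitely many values and has $g(0)=R$. If $\mathbb E\exp\langle g,g'\rangle\le30$, then every estimator has risk $\mathbb E|\hat T-s(0)|\ge R/100$ at $s_0$ or at one of the signals $s_0+g$.*

*Proof.* Let $P_0$ be the law of $Y$ under $s_0$, and $P_1$ its law under the mixture. The second moment of $dP_1/dP_0$ under $P_0$ equals $\mathbb E\exp\langle g,g'\rangle$. For the event $E=\{\hat T\ge s_0(0)+R/2\}$, the Cauchy–Schwarz inequality gives $P_1(E)^2\le30P_0(E)$. If all the risks were below $R/100$, Markov's inequality would give $P_0(E)\le0.02$ and $P_1(E)\ge0.98$, a contradiction. ∎

The second is the greedy construction of sets with distinct sums. For a multiset $u$ of indices, write $x_u=\sum_{i\in u}x_i$, with $x_\emptyset=0$.

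**Lemma 3.** *Let $h\ge2$ and $r\ge1$. One can compute, in time $h^{O(r)}$, positive integers $x_1,\dots,x_h\le h^{3r}$ such that the sums $x_u$ with $|u|\le r$ are distinct.*

*Let $\mathcal U$ be a family of multisets of size at most $r-1$ that is closed under removing elements, and let $X=\{x_u:u\in\mathcal U\}$. If $x\notin X$, at most one index $i$ satisfies $x+x_i\in X$.*

*Both statements also hold modulo any $n>rh^{3r}$.*

*Proof.* Choose the integers one at a time. A new integer $z$ creates a coincidence only if $jz=x_u-x_{u'}$, where $1\le j\le r$ and $u,u'$ each consist of at most $r$ earlier indices. This excludes at most $rh^{2r}<h^{3r}$ values.

Suppose that $x+x_i=x_u$ and $x+x_j=x_{u'}$, with $i\ne j$ and $u,u'\in\mathcal U$. Then $x_u+x_j=x_{u'}+x_i$, so $i\in u$ and hence $x\in X$.

All sums of at most $r$ terms lie in $[0,rh^{3r}]$, which gives the last statement. ∎

### 5.3. Proof of Theorem 2 (i)

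Put $\mu=M/2\ge2$. Let $m$ be the largest even integer not exceeding $\exp(\frac16\sqrt{\ln n\ln\mu})$. The choice of $c_0$ ensures that $m\ge\mu^8$. Also $m$ outgrows every power of $\ln n$, uniformly in $M$. Set

$$J=\Big\lceil\frac{\ln m}{\ln\mu}\Big\rceil,\qquad h=m^2,\qquad\gamma=m^{-1/4},\qquad b=\frac\gamma\mu,\qquad R=\gamma\mu=\mu^2b\le1 .$$

We build finitely supported signals and kernels on $\mathbb Z^2$, and then transfer them to $\mathbb Z_n$. The unit mass at $y\in\mathbb Z$ is denoted by $\delta_y$.

**Step 1: a spike that a kernel nearly reproduces.** Apply Lemma 3 with $r=J+1$. Let $e_1,\dots,e_h$ be signs, to be fixed in Step 4. Define on $\mathbb Z$

$$K_0(x_i)=\frac{\mu e_i}{h},\qquad\chi(x_u)=\mu^{-|u|}\prod_{i\in u}e_i\quad(|u|\le J),$$

both functions being zero elsewhere.

At $x_u$ with $|u|<J$, we have $A_{K_0}\chi=\chi$. At $x_u$ with $|u|=J$, we have $A_{K_0}\chi=0$ and $|\chi|=\mu^{-J}\le1/m$. Outside the support of $\chi$, Lemma 3 gives $|A_{K_0}\chi|\le\mu/h\le1/m$. Therefore

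$$\|\chi-A_{K_0}\chi\|_\infty\le1/m,\qquad\|\chi-\delta_0\|_\infty\le1/\mu .\tag{5.1}$$

**Step 2: a random pattern.** Let $\omega_1,\dots,\omega_{m/2}$ be independent uniform signs. Put $\omega_{m+1-y}=\omega_y$, and let $\omega$ vanish outside $\{1,\dots,m\}$. Define $\Delta=\mu\omega/m$. By this symmetry,

$$bm\,A_\Delta\delta_{m+1}=\gamma\omega .\tag{5.2}$$

Next,

$$\gamma A_\Delta\omega(y)=\frac RmS_y,\qquad\text{where }S_y=\sum_z\omega_z\omega_{z+y}\ \text{ and }\ S_0=m .$$

For $y\ne0$, at most one term of $S_y$ has nonzero mean, so $|\mathbb ES_y|\le1\le m/(2\mu^2)$. Changing one free sign changes $S_y$ by at most 8. The bounded differences inequality gives

$$\mathbb P(|S_y|>m/\mu^2)\le2\exp\big(-m/(64\mu^4)\big)\le2\exp(-\sqrt m/64).$$

Only the values $|y|<m$ matter. Hence, for large $n$, with probability at least $3/4$,

$$\|R\delta_0-\gamma A_\Delta\omega\|_\infty\le R/\mu^2=b .\tag{5.3}$$

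**Step 3: the signals and their biases.** On $\mathbb Z^2$, define

$$s_0=bm\,\chi\otimes\delta_{m+1},\qquad g=\gamma\omega+R\delta_0,\qquad s_\omega=s_0+\delta_0\otimes g,$$

$$K^0=K_0\otimes\delta_0,\qquad K^\omega=K^0+\delta_0\otimes\Delta .$$

At the origin, $s_0$ vanishes and $s_\omega$ equals $R$. By (5.1), $\|s_0-A_{K^0}s_0\|_\infty\le b$. Expanding and using (5.2), we find

$$\begin{aligned}s_\omega-A_{K^\omega}s_\omega={}&bm(\chi-A_{K_0}\chi)\otimes\delta_{m+1}+(\delta_0-\chi)\otimes\gamma\omega+\delta_0\otimes(R\delta_0-\gamma A_\Delta\omega)\\&-(A_{K_0}\delta_0)\otimes g-R\,\delta_0\otimes A_\Delta\delta_0 .\end{aligned}$$

The first two terms have supremum norm at most $b$ by (5.1), and so does the third under (5.3). The last two are bounded by $\mu R/h$ and $\mu R/m$, and both numbers are at most $\mu^3b/m\le b$. Under (5.3), therefore,

$$\|s_\omega-A_{K^\omega}s_\omega\|_\infty\le5b .\tag{5.4}$$

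Both $K^0$ and $K^\omega$ have $\ell_1$ norm at most $2\mu=M$ and $\ell_2$ norm at most $2\mu/\sqrt m$.

**Step 4: transfer to $\mathbb Z_n$.** All the functions above are supported in the box

$$|x|\le(J+1)h^{3(J+1)},\qquad|y|\le m+1.$$

This box has at most $m^{7J+9}\le m^{16J}$ points. Since $J\le2\ln m/\ln\mu$, we have $m^{16J}\le n$. The homomorphism $(x,y)\mapsto(2m+3)x+y\pmod n$ is therefore injective on the box. Pushing the functions forward preserves their norms, their scalar products, their values at the origin and the action of the kernels. We keep the same notation.

It remains to obtain contractions. Each Fourier coefficient of $K^0$ or of $\delta_0\otimes\Delta$ is a sum of signs with complex weights, and the squared moduli of the weights add up to at most $2\mu^2/m$. For independent uniform signs, Hoeffding's inequality shows that its modulus exceeds $1/2$ with probability at most $4\exp(-m/(32\mu^2))$. For large $n$ this is below $1/(4n)$.

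We may thus fix $e_1,\dots,e_h$ so that $\|\widehat{K^0}\|_\infty\le1/2$. With probability at least $1/2$, the pattern $\omega$ then satisfies both (5.3) and $K^\omega\in\mathcal C_M$. Call this event $\Omega$.

**Step 5: conclusion.** For two independent patterns,

$$\mathbb E\exp\langle g,g'\rangle=e^{R^2}\cosh(2\gamma^2)^{m/2}\le\exp(R^2+m\gamma^4)\le e^2 .$$

After conditioning both patterns on $\Omega$, the expectation is at most $4e^2<30$. Lemma 2, (3.1) and (5.4) give $5Bb+3\lambda\mu/\sqrt m\ge R/100$. Equivalently,

$$\frac{5B}{\mu^2}+\frac{3\lambda}{m^{1/4}}\ge\frac1{100}.$$

Since $\ln\mu\ge\frac12\ln M$, we have $m^{1/4}\ge\frac12\exp(\frac1{34}\sqrt{\ln n\ln M})$. Hence $\lambda^*/m^{1/4}\to0$ as $n\to\infty$, uniformly in $M$. For large $n$ we obtain $B\ge\mu^2/1000$. ∎

### 5.4. Proof of Theorem 2 (ii)

Let $k=\lfloor M^2/2\rfloor$ and $n'=\lfloor(n-1)/2\rfloor$. For a $k$-subset $S$ of $\{1,\dots,n'\}$, put

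$$f_S(x)=\sum_{j\in S}\cos(2\pi jx/n).$$

The kernel $K_S=2f_S/n$ defines the projection onto the frequencies $\pm S$, so it reproduces $f_S$. It satisfies $\|K_S\|_2=\sqrt{2k/n}$ and $\|K_S\|_1\le\sqrt{2k}\le M$. Thus $K_S\in\mathcal P_M$. The zero kernel also belongs to $\mathcal P_M$.

Take $s_0=0$ and $g=\theta\sqrt{2/n}\,f_S$, with $S$ uniform and $\theta^2=\frac12\ln n$. By Hoeffding's comparison between sampling with and without replacement [6],

$$\mathbb E\exp\langle g,g'\rangle=\mathbb Ee^{\theta^2|S\cap S'|}\le(1+k\sqrt n/n')^k\le e .$$

Lemma 2 gives $2\lambda\sqrt{2k/n}\ge k\theta\sqrt{2/n}/100$. Hence $\lambda\ge cM\sqrt{\ln n}$.

For $x\ne0$ we have $|\sum_{j=1}^{n'}\cos(2\pi jx/n)|\le1$. Hoeffding's inequality for sampling without replacement and a union bound then provide a set $S$ with

$$\|f_S/k-\delta_0\|_\infty\le C\sqrt{\ln(n)/k}.$$

Apply Lemma 2 with $s_0=f_S/k-\delta_0$ and $g=\delta_0$. Use (3.1) with the zero kernel at $s_0$, and with $K_S$ at $s_0+g$. This gives

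$$CB\sqrt{\ln(n)/k}+2\lambda\sqrt{2k/n}\ge1/100 .$$

The second term tends to zero under the assumptions of the theorem. Hence $B\ge cM/\sqrt{\ln n}$. ∎

### 5.5. Proof of Theorem 3

Put $\eta=\frac14n^{-1/(2q-2)}$ and $J=\lceil16\eta^{-2}\ln n\rceil$. Let $\mathcal E$ be the set of empirical measures of $J$ points of $\mathbb Z_n$, so that $|\mathcal E|\le n^J$.

For each $F\in\mathcal E$, compute a probability kernel $F^\sharp$ such that $\|\widehat{F^\sharp}-\hat F\|_\infty\le2\eta$ and

$$\|F^\sharp\|_2\le2\min\{\|K\|_2:\ K\text{ a probability kernel},\ \|\hat K-\hat F\|_\infty\le\eta\}.$$

This only requires an approximate solution of a feasible convex program, and takes polynomial time. For $f=(F_1,\dots,F_q)\in\mathcal E^q$, set

$$A_f=A_{F_1}\cdots A_{F_q},\qquad A_f^\sharp=A_{F_1^\sharp}\cdots A_{F_q^\sharp},\qquad w(f)=\sum_i\|F_i^\sharp\|_2\in[qn^{-1/2},q].$$

**The noise.** At a given frequency, let $z=\max_i|\widehat{F_i^\sharp}|$. Changing one factor at a time bounds the corresponding eigenvalue of $A_f-A_f^\sharp$, in modulus, by

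$$2q\eta\min(1,z+2\eta)^{q-1}\le2q\eta\,(2z+n^{-1/2}).$$

For the last inequality, treat the cases $z>2\eta$ and $z\le2\eta$ separately and use $(4\eta)^{q-1}=n^{-1/2}$. By Parseval's identity, the kernel of $A_f-A_f^\sharp$ has $\ell_2$ norm at most $6q\eta\,w(f)$. The bound for a maximum of $n^{qJ+1}$ Gaussian variables gives

$$\mathbb E\max_f\frac{\|(A_f-A_f^\sharp)\varepsilon\|_\infty}{w(f)}\le Cq\eta\sqrt{qJ\ln n}\le Cq^{3/2}\ln n .$$

Let $\Xi$ be as in Lemma 1, with $M=L=1$. Averaging does not increase the supremum norm, so

$$\|A_f^\sharp\varepsilon\|_\infty\le\|A_{F_1^\sharp}A_{F_2^\sharp}\varepsilon\|_\infty\le2\,\Xi\,w(f).$$

It follows that $\Xi'=\max_f\|A_f\varepsilon\|_\infty/w(f)$ has mean at most $Cq^{3/2}\ln^2n$. Its Lipschitz constant is at most $1+6q\eta\le3q$. For $x=\kappa q^2\ln^2n$ with $\kappa$ a large absolute constant, concentration gives $\mathbb E(\Xi'-x)_+\le Cq/n$.

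**The estimator.** Let $\hat T$ be the value, in mixed strategies, of the matrix game

$$G(f,f')=\big((A_f+A_{f'}-A_fA_{f'})Y\big)(0)+2x\,w(f)-2x\,w(f'),$$

in which the first player minimizes. Linear programming computes $\hat T$ in time $n^{O(qJ)}$, which is the stated bound. Rounding the entries at precision $1/n$ changes the value by at most $1/n$. The noise in $G(f,f')$ is at most $2\Xi'(w(f)+w(f'))$ in absolute value.

Fix a probability kernel $K$. Consider the mixed strategy in which $F_1,\dots,F_q$ are independent empirical measures of $J$ draws from $K$. The mean of $A_f$ is then $A_K^q$.

By Hoeffding's inequality, $\|\hat F_i-\hat K\|_\infty>\eta$ has probability at most $4n\exp(-J\eta^2/4)\le1/n$. The mean of $w(f)$ is therefore at most $3q\|K\|_2$. Moreover, for every $f'$,

$$\|(I-A_{f'})(I-A_K^q)s\|_\infty\le2q\|s-A_Ks\|_\infty .$$

Either player can use this strategy. As in the proof of Theorem 1, the opponent's penalty cancels, and

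$$|\hat T-s(0)|\le2q\|s-A_Ks\|_\infty+12qx\|K\|_2+4q(\Xi'-x)_+ .$$

Taking expectations completes the proof. ∎

### 5.6. Proof of Theorem 4

Suppose that such an estimator exists. We use it to test a hypergraph on $d$ vertices. Put $n=d^{4r}$, so that $M,\lambda\le d^{\alpha/(4r)}$. Take $x_1,\dots,x_d$ from Lemma 3. Define

$$\Gamma=\sum_{l=0}^{r-1}M^l,\qquad\theta=\frac1{\ln d},\qquad\theta_j=\frac\theta\Gamma\sum_{l=0}^{r-j-1}M^l\quad(0\le j\le r).$$

Then $\theta_0=\theta$, $\theta_r=0$ and $\theta_j=M\theta_{j+1}+\theta/\Gamma$.

**From bits to Gaussian variables.** We use a transformation of the kind introduced by Ma and Wu [13]. Let $\phi$ be the standard Gaussian density, and let

$$I_j=\{y:|y-\theta_j/2|\le\ln2\cdot\ln d\}.$$

Let $\phi_{j,1}$ equal $\phi(\cdot-\theta_j)$ on $I_j$ and $\phi$ elsewhere. By symmetry about $\theta_j/2$, this is a probability density. It is at most $2\phi$, so $\phi_{j,0}=2\phi-\phi_{j,1}$ is also a density.

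Given a bit $\beta$, draw a variable with density $\phi_{j,\beta}$. If $\beta$ is a fair bit, this variable is exactly standard Gaussian. If $\beta=1$, its law is within total variation distance $C\exp(-c\ln^2d)$ of $\mathcal N(\theta_j,1)$. Rounded versions can be sampled in polynomial time with total variation error $2^{-n}$, which is negligible below.

**The test.** For each ordered tuple $a=(a_1,\dots,a_r)$ of distinct vertices, construct a vector $Y^a$ as follows.

Let $u$ be a set of $j\le r-1$ vertices outside $a$. Let $\beta$ indicate the presence of the hyperedge $u\cup\{a_1,\dots,a_{r-j}\}$, and draw $Y^a(x_u)$ from $\phi_{j,\beta}$. Different sets $u$ use different hyperedges and different positions. Fill all other positions with independent standard Gaussian variables.

The test rejects the null hypothesis if $\hat T(Y^a)\ge\theta/2$ for some $a$. It runs in time polynomial in $d$.

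**Under the null hypothesis.** Each $Y^a$ is a standard Gaussian vector. Apply (3.1) with $s=0$ and $W=\mathbb Z_n$. By Markov's inequality and a union bound, the probability of rejection is at most

$$d^r\cdot\frac2\theta\cdot\frac{2\lambda M}{\sqrt n}=o(1).$$

**Under the alternative.** Condition on the planted set, and fix a tuple $a$ inside it. Let $S$ consist of its remaining $k=\lceil d^\alpha\rceil-r$ vertices. Define

$$s(x_u)=\theta_{|u|}\quad\text{for sets }u\subset S\text{ with }|u|\le r-1,$$

and let $s=0$ elsewhere. The hyperedges attached to these sets are all present. The others are independent fair bits. The law of $Y^a$ is therefore within total variation distance $Cd^r\exp(-c\ln^2d)=o(1)$ of that of $s+\varepsilon$.

Take $W=\{x_i:i\in S\}$ and $K=M\mathbb 1_W/k$. At a point $x_u$ of the support of $s$, with $|u|=j$, the distinctness of the sums gives

$$A_Ks(x_u)=M\theta_{j+1}(1-j/k).$$

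Outside the support, Lemma 3 gives $0\le A_Ks\le M\theta/k$. Thus

$$\|s-A_Ks\|_\infty\le\theta\Big(\frac1\Gamma+\frac{rM}k\Big),\qquad\|K\|_2=\frac M{\sqrt k}.$$

Since $B=\Gamma/16$ and $\Gamma\le rM^{r-1}$, inequality (3.1) bounds the risk at $s$ by

$$\frac\theta{16}+\frac{\theta r^2M^r}{k}+\frac{2\lambda M}{\sqrt k}.$$

This is at most $\theta/8$ for large $d$. As $s(0)=\theta$, the test rejects with probability at least $3/4-o(1)$.

The sum of the two error probabilities is at most $1/4+o(1)$, which contradicts HPC$(r,\alpha)$. ∎
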